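# Testing Sums of $k$-wise Independent Bernoullis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya and Daskalakis showed that, at any fixed distance, $\Theta(n^{1/4})$ samples are needed to test whether a count is a sum of $n$ independent Bernoullis. We ask the same question when the Bernoullis need only be $k$-wise independent. Their biases are arbitrary and unknown, and only their sum is observed. We show that $O((k\log k)^{1/4})$ samples suffice and $\Omega(k^{1/4})$ are necessary, for every $n\ge k$. For fair Bernoullis the answer is exactly $\Theta(k^{1/4})$. The proof locates the sharp frequency at which $k$-wise independence stops constraining the characteristic function of the sum.

## 1 Introduction

The minutes of a committee record how many members attended each meeting, but not which ones. How many meetings does it take to tell whether these counts could come from members of whom every $k$ decide independently? A negative answer says more than a rejection of full independence does. It shows that some group of at most $k$ members is dependent, although no individual was ever observed.

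For $2\le k\le n$, let $\mathcal S_{n,k}$ be the set of laws of sums of $n$ Bernoullis that are $k$-wise independent. Let $\mathcal U_{n,k}$ be the subset obtained from fair Bernoullis.

> **Sum Testing:** Given $\epsilon\in(0,1/2]$ and samples from an unknown $P$ on $[n]=\{0,\dots,n\}$, distinguish $P\in\mathcal S_{n,k}$ from $d_{TV}(P,\mathcal S_{n,k})>\epsilon$, with probability at least $2/3$.

The class $\mathcal S_{n,n}$ consists of the Poisson Binomial distributions (PBDs). For fixed small $\epsilon$, testing it takes $\Theta(n^{1/4})$ samples [AD15], and [CDS17] improves the dependence on $\epsilon$. Both testers learn a candidate cheaply and then compare $P$ with it. This works because PBDs are smooth and form a small family.

For smaller $k$ that structure disappears. The class contains laws with only $k+1$ atoms [DILV24], and laws supported on a residue class [BHLV19]. One could learn $P$ outright, but its effective support may have size $\sqrt n$. One could also estimate its first $k$ moments, but a negligible amount of distant mass can change these completely.

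We show that $n$ can be removed altogether: the fourth root in the bound of [AD15] is a fourth root of the amount of independence.

**Theorem 1.** *Sum Testing can be solved with $(k\log k)^{1/4}\epsilon^{-O(1)}$ samples. The same problem for $\mathcal U_{n,k}$ can be solved with $k^{1/4}\epsilon^{-O(1)}$ samples.*

**Theorem 2.** *There are constants $C,c>0$ such that, for all $n\ge k$ and $Ck^{-1/2}\le\epsilon\le c$, both problems require $\Omega(k^{1/4}/\epsilon^2)$ samples.*

These are proved in Sections 4 and 5. A gap of $\log^{1/4}k$ remains for general biases. We do not determine the exponent of $\epsilon$, and we make no claim about running time.

### 1.1 Related work and our approach

Testing $k$-wise independence has been studied when the whole vector is visible (see [OZ18]), and there the cost grows with $n$. The law of the sum has been studied in pseudorandomness [BGP12, DILV24]. In particular, [BHLV19] show that $k$-wise independent fair bits can have constant sum modulo $d$ up to $k=\Theta(n/d^2)$, and that some $k=(1-\Omega(1))n$ fools any fixed odd modulus. We know of no earlier work on Sum Testing for $k<n$.

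**Our approach.** Bounded independence fixes the low frequencies of the sum and leaves the high ones free. We test the former in $\ell_2$, ignore the latter, and learn the band in between. The low frequencies have about $\sqrt k$ degrees of freedom, so testing them costs $k^{1/4}$ samples. To learn the middle band at a similar cost, we need the threshold far more precisely than up to a constant factor.

Write $\widehat Q(\theta)=\mathbb E_Qe^{i\theta x}$. For $Q\in\mathcal S_{n,k}$, fix a representation as a sum and let $Q^*$ be the PBD with the same biases. For a mean $\mu$, a variance $\sigma^2$ and $\theta\in[0,\pi]$, define
$$K(\theta)=\min_{0\le y\le1}\Big[\mu(1-y^2)+2\sigma^2\,|1-ye^{i\theta/2}|^2\Big].$$

**Theorem 3.** *There are constants $A,C,c>0$ with the following properties.*

*(a) If $Q\in\mathcal S_{n,k}$ and $K(\theta)\le k-t$ with $t>0$, then $|\widehat Q(\theta)-\widehat{Q^*}(\theta)|\le Ck\,e^{-ct^2/k}$.*

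*(b) Let $B=\mathrm{Bin}(n,p)$ with $p\le1/2$, and let $k\ge C$. If $K(\theta)\ge k+A\sqrt{k\log k}$, then some sum $Q$ of $k$-wise independent Bernoulli$(p)$ variables has $|\widehat Q(\theta)-\widehat B(\theta)|\ge c$.*

For fair bits $K(\theta)=n(1-\cos(\theta/2))$. For example, the independence needed to fool the sum modulo $3$ is $n/2\pm O(\sqrt{n\log n})$.

The other difficulty is soundness, because correcting the low frequencies of $P$ can create negative probabilities. The usual remedy mixes in a little of the independent law [AGM03, OZ18]. That needs a pointwise error bound, and we only have one in $\ell_2$. We use analytic cut-off functions instead, a device from Hardy space theory (see [Kis99]).

Several other ingredients are borrowed. The $\ell_2$ statistic and the division into sparse and heavy cases follow [AD15], and Fourier-based testing comes from [CDS17]. Lemma 5 is a form of the sandwiching duality in [BGP12]. The first-crossing decomposition in Section 3.1 is modelled on [FK18].

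## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. For a law with mean $\mu$ and variance $\sigma^2$, we write $z=(x-\mu)/\sigma$. The laws $Q$ and $Q^*$ have the same first $k$ moments, and $\sigma^2\le\mu(1-\mu/n)$. A PBD is unimodal, with its modes within $1$ of its mean [Dar64].

A *binomial* is a law $B=x_0+\mathrm{Bin}(m,p)$ supported in $[n]$, and $q=1-p$. Suppose $\mu\le n/2$ and $1\le v\le\mu(1-\mu/n)$. The following binomial $B_{\mu,v}$ has mean and variance within $1$ of $\mu$ and $v$.

- If $v\le\mu/2$, take $p=1/2$, $m=\lfloor4v\rfloor$ and $x_0=\lfloor\mu-m/2\rfloor$.
- Otherwise take $x_0=0$, $m=\lceil\mu^2/(\mu-v)\rceil$ and $p=\mu/m\le1/2$.

**Lemma 4 (standard).** *A PBD $B$ with $\sigma\ge C$ satisfies:*

1. *$|\widehat B(\theta)|\le e^{-c\sigma^2\theta^2}$ and $|\widehat B(\theta)-e^{i\mu\theta-\sigma^2\theta^2/2}|\le C\sigma^2|\theta|^3e^{-c\sigma^2\theta^2}$ for $|\theta|\le\pi$;*
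2. *$\sigma B(x)\le Ce^{-c\min(z^2,\sigma|z|)}$;*
3. *$\sigma B(x)=(2\pi)^{-1/2}e^{-z^2/2}\big(1+O((1+|z|^3)/\sigma)\big)$ for $|z|\le\sigma^{1/3}$;*
4. *if $B$ is binomial, then $\sigma B(x)\ge ce^{-2z^2}$ on its support.*

Item 1 is the estimate behind the Berry–Esseen theorem [Pet75], and it shows that $\sigma B$ is $(C/\sigma)$-Lipschitz. Item 2 follows from Bernstein's inequality and unimodality. Item 3 follows by inverting item 1 for the exponential tilt of $B$ with mean $x$. Item 4 follows from Stirling's formula.

For a binomial $B$, let $\mathcal M(B)$ be the set of laws on $\operatorname{supp}B$ with the same first $k$ moments as $B$. A polynomial $T$ of degree at most $k$ is *admissible* if $T\ge0$ on $\operatorname{supp}B$ and $\mathbb E_BT\le1$.

**Lemma 5.** *We have $\mathcal M(B)\subseteq\mathcal S_{n,k}$ and $\mathcal M(\mathrm{Bin}(n,1/2))=\mathcal U_{n,k}$. Moreover,*
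$$1-d_{TV}(P,\mathcal M(B))=\min_{T\text{ admissible}}\Big[\mathbb E_BT+\sum_{x\in\operatorname{supp}B}P(x)(1-T(x))_+\Big].\tag{1}$$
*In particular, the distance is at most $2\eta$ if every admissible $T$ has a measure $0\le P_T\le P$ on $\operatorname{supp}B$, of mass at least $1-\eta$, with $\sum_xP_T(x)T(x)\le\mathbb E_BT+\eta$.*

*Proof.* Given a count from a law in $\mathcal M(B)$, fix $x_0$ ones and place the other ones uniformly among $m$ positions. Any $j\le\min(k,m)$ of these positions are all occupied with probability $p^j$. This gives the first two claims.

The left side of (1) is the largest mass of a measure dominated by both $P$ and a member of $\mathcal M(B)$. The right side is the dual linear program. Comparison with $T=0$ justifies the restriction $\mathbb E_BT\le1$. The last claim follows from $P(1-T)_+\ge P_T(1-T)$. ∎

**Lemma 6.** *Let $B$ be a binomial with $\sigma\ge C$ and $k\le4\sigma^2$. If $\deg T\le k$, then*
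$$|T(x)|\le(C+C|z|/\sqrt k)^k\ \mathbb E_B\big[|T|;\,|z|\le C\sqrt k\big].$$

*Proof.* Put $L=\max(1,\lfloor\sigma/\sqrt k\rfloor)$. Take $(k+1)L$ consecutive support points, including $\lfloor\mu\rfloor$. On them $|z|\le C\sqrt k$ and $B\ge e^{-Ck}/\sigma$. They split into $L$ progressions of step $L$, and on one of these $\sum|T|$ is at most $e^{Ck}$ times the displayed expectation. Interpolate there. Each Lagrange basis polynomial is at most $(|x-\mu|/L+k+2)^k2^k/k!$ in absolute value. ∎

**Lemma 7 (Wiener).** *For every law $P$ and $t>0$, $\int_{-2t}^{2t}|\widehat P|^2\le C\int_{-t}^t|\widehat P|^2$.*

*Proof.* Both $|\widehat P|^2$ and the triangle function on $[-t,t]$ are positive definite. Translating the triangle therefore cannot increase the integral of their product. The sum of five translates is at least $1$ on $[-2t,2t]$. ∎

## 3 The Threshold

Let $y$ attain the minimum defining $K(\theta)$, and put $\zeta=ye^{i\theta/2}$. Then $y=1$ unless $2\sigma^2(1-\cos(\theta/2))>\mu$. In that case
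$$y=\frac{2\sigma^2\cos(\theta/2)}{2\sigma^2-\mu},\qquad\theta>2\pi/3,\qquad\mu<2\sigma^2.$$
In both cases $y\ge\cos(\theta/2)$, $|1-\zeta|\ge\sin(\theta/2)$ and $K'(\theta)=2\sigma^2y\sin(\theta/2)$. Hence
$$c\sigma^2\theta^2\le2\sigma^2|1-\zeta|^2\le K(\theta)\le\sigma^2\min(\theta^2/2,\,4),\qquad\sigma^2\sin\theta\le K'(\theta)\le\sigma^2\theta.\tag{2}$$

### 3.1 Below the threshold

*Proof of Theorem 3(a).* Let $X_1,\dots,X_n$ have biases $p_i$ and sum $S$. We compare the given joint law with the independent one. It suffices to find a polynomial of degree at most $k$ that is close to $e^{i\theta S}$ in $L^1$ under both laws. We may assume that $ke^{-ct^2/k}$ is small.

**Case $y=1$.** Let $d=\lfloor k/2\rfloor-1$. Let $\mathsf L$ be the projection onto degree at most $d$ that is orthogonal under the independent law. The degree-$j$ part of $e^{isS}$ has squared norm $\Pr[Y=j]$, where $Y$ is a PBD with biases $p_i(1-p_i)|1-e^{is}|^2$. For $0\le s\le\theta/2$ we have $\mathbb EY\le K/2$, so $\Pr[Y\ge d]\le Ce^{-ct^2/k}$.

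Pointwise on the cube,
$$\frac{d}{ds}\big(e^{-isS}\,\mathsf Le^{isS}\big)=ie^{-isS}\,(\mathsf LS-S\mathsf L)e^{isS}.$$
The commutator consists of the two blocks of multiplication by $S$ between degrees $d$ and $d+1$. By Cauchy–Schwarz, each has norm at most $\sigma\sqrt{d+1}$. The function $(\mathsf LS-S\mathsf L)e^{isS}$ has degree at most $k/2$, so its $L^2$ norm is the same under both laws.

Integrating in $s$ and using $\sigma\theta\le C\sqrt k$ gives
$$\|e^{i\theta S/2}-\mathsf Le^{i\theta S/2}\|_{L^2}\le Cke^{-ct^2/k}$$
under both laws. The required polynomial is $(\mathsf Le^{i\theta S/2})^2$.

**Case $y<1$.** Here $\mu=O(k)$, and we use a vector-valued square root of $e^{i\theta S}$. Let $\lambda=Ce^{-ct^2/k}$. Partition the variables into $J=O(k/\lambda)$ blocks, each a singleton or of total bias at most $\lambda$. The block sums satisfy $\sum_j\mathbb EY_j(Y_j-1)\le\lambda\mu$. So the event $\mathcal G$ that all $Y_j\le1$ has probability $1-O(k\lambda)$ under both laws.

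Define $v_j=v_j^0+v_j^1+v_j^2\in\mathbb C^2$ by
$$v_j^0=\big(1+(\zeta-1)\mathbb EY_j,\,0\big),\quad v_j^1=\big(0,\,e^{i\theta/2}\sqrt{(1-y^2)Y_j}\big),\quad v_j^2=\big((\zeta-1)(Y_j-\mathbb EY_j),\,0\big).$$
Then $\|v_j\|^2=1+|1-\zeta|^2Y_j(Y_j-1)$. On $\mathcal G$, the tensor $V=\bigotimes_jv_j$ has norm $1$ and bilinear square $V\cdot V=e^{i\theta S}$.

For a word $\alpha\in\{0,1,2\}^j$, put $v^\alpha=\bigotimes_{i\le j}v_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. The Hermitian and bilinear products of $v^\alpha$ and $v^{\alpha'}$ are polynomials in $X$ of degree at most $(|\alpha|+|\alpha'|)/2$. Under independence, distinct words of equal length are orthogonal.

Draw letters independently, with probabilities proportional to $\mathbb E\|v_j^{\alpha_j}\|^2$. The normalizing factors are at least $1$, and their product is $1+O(k\lambda)$. The expected total weight is at most $\mu(1-y^2)+2\sigma^2|1-\zeta|^2=K$. By Chernoff's bound, the weight exceeds $k-2$ with probability at most $\lambda^2$.

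Let $L$ be the sum of $v^\alpha$ over full words of weight at most $k-2$. Let $H_j$ be the sum over words of length $j$ whose weight first exceeds $k-2$ at the last letter. Then
$$V=L+\sum_jH_j\otimes v_{j+1}\otimes\dots\otimes v_J.$$
All words in $L$ and $H_j$ have weight at most $k$. Under both laws, therefore,
$$\mathbb E\|L\|^2\le1+O(k\lambda),\qquad\mathbb E[\|V-L\|^2;\mathcal G]\le J\sum_j\mathbb E\|H_j\|^2=O(k\lambda).$$
The second bound gives $\mathbb E[\|L\|^2;\mathcal G]\ge1-O(\sqrt{k\lambda})$. The first then gives $\mathbb E[\|L\|^2;\mathcal G^c]=O(\sqrt{k\lambda})$. So the polynomial $L\cdot L$ approximates $e^{i\theta S}$ with $L^1$ error $O(\sqrt{k\lambda})$. ∎

### 3.2 Above the threshold

From now on $\gamma=A\sqrt{(\log k)/k}$, where $A$ is a large constant. In particular, the error in Theorem 3(a) is at most $k^{-10}$ when $K(\theta)\le(1-\gamma)k$.

The next lemma says that a polynomial of degree $k$, seen through a suitable window $W$, has almost no frequencies above the threshold.

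**Lemma 8.** *Let $k\ge C$, and let $B=\mathrm{Bin}(m,p)$ with $p\le1/2$ and $K(\pi)\ge(1+\gamma)k$. There are a polynomial $W\ge0$ and a number $Z=\Theta(\sqrt k)$ with the following properties.*

1. *$W\le1$ for $|z|\le Z$, and $\sigma BW\le C$ everywhere.*
2. *$W\ge e^{-Cz^2}$ and $|dW/dz|\le C\sqrt{\log k}$ for $|z|\le\sqrt{\log k}$.*
3. *If $\deg T\le k$ and $\mathbb E_B|T|\le1$, then $\mathbb E_B[W|T|;|z|>Z]\le k^{-2}$, and*
$$|\mathbb E_B[WTe^{i\theta x}]|\le K(\theta)^{-2}\quad\text{whenever }K(\theta)\ge(1+\gamma)k.$$

*Proof.* **The window.** Take $c_1$ small and $C_1$ large, both independent of $A$. Put $Z=C_1\sqrt k$, $z_0=c_1\gamma\sqrt k/4$ and $r=\lfloor\gamma k/8\rfloor$. With $\mathrm{Ch}_r$ the Chebyshev polynomial, let
$$W=\left(\frac{\mathrm{Ch}_r(1+(z_0^2-z^2)/Z^2)}{\mathrm{Ch}_r(1+z_0^2/Z^2)}\right)^2.$$
Then $W\le1$ for $|z|\le Z$, and $W\le Ce^{-c\gamma^2k}$ for $z_0\le|z|\le Z$. Beyond $Z$ we have $W\le(|z|/\sqrt k)^k$. Concavity of $\operatorname{arccosh}$ gives $W\ge e^{-Cz^2}$ for $|z|\le z_0$. Bernstein's inequality for polynomials on $[-Z,Z]$ bounds the derivative.

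By (2), $k\le4\sigma^2$. For large $C_1$, Lemmas 4 and 6 now give $\sigma BW\le C$ and
$$\mathbb E_B\big[W|T|\log(2+|z|);\,|z|>s\big]\le Ce^{-c\min(s^2,\sigma s)}\qquad(s\ge Z).\tag{3}$$
Only the Fourier bound remains. Write $K=K(\theta)$, $d=k+4r$ and $\Gamma=1-d/K\ge\gamma/4$. Note that $d\le K\le m$.

**An analytic family.** For $\operatorname{Re}u\ge0$, the function $M_u(\tau)=(1+i\tau u)/(1-i\tau\bar u)$ is analytic in the upper half-plane and unimodular on $\mathbb R$. Put
$$u=1-2p(1-\zeta),\qquad v=\begin{cases}1-2q(1-\bar\zeta)&\text{if }y=1,\\0&\text{if }y<1.\end{cases}$$
Both have nonnegative real part, and
$$qM_u(i)+pe^{i\theta}M_v(i)=0.\tag{4}$$
To check this, note that $M_u(i)=p(1-\zeta)/(q+p\bar\zeta)$. If $y=1$, then $e^{i\theta}M_v(i)=-q(1-\zeta)/(q+p\bar\zeta)$. If $y<1$, then (4) reduces to $(q-p)y=2q\cos(\theta/2)$, which is the formula for $y$.

Define
$$\Phi(\tau,x)=M_1^{\,d-m}M_u^{\,m-x}(e^{i\theta}M_v)^x,\qquad G(\tau)=\mathbb E_B[WT\,\Phi(\tau,\cdot)].$$
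Expand $WT$ in falling factorials. Each resulting term contains the factor $(qM_u+pe^{i\theta}M_v)^{m-d}$, which by (4) cancels the pole of $M_1^{d-m}$ at $i$. By the maximum principle, $|G|\le\mathbb E_BW|T|\le2$ in the closed upper half-plane. We must bound $G(0)$.

For $|\tau|\le c$,
$$\partial_\tau\log\frac{M_u}{M_1}=\frac{i(u-1)}{(1+i\tau)^2}+\frac{i(\bar u-1)}{(1-i\tau)^2}+O(|\tau||u-1|^2),$$
and likewise for $v$. In both cases $m(q(u-1)+p(v-1))$ has real part $-K$ and modulus $O(K)$. Also $m(q|u-1|^2+p|v-1|^2)=O(K)$ and $|u-1|+|v-1|=O(\theta)$. Therefore
$$\partial_\tau\log\Phi=-2i\Gamma K+O\big(K|\tau|+\sqrt K|z|\big).\tag{5}$$

**A contour integral.** Let $\chi(\tau)=e^{i\Gamma K\tau-K\tau^2}$ and
$$I(x)=\frac1{2\pi i}\int\Phi(\tau,x)\chi(\tau)\frac{d\tau}\tau.$$
The contour is the real line with a small semicircular detour below $0$. The radius of the detour does not affect the value. Moving the contour for $G$ up to $\operatorname{Im}\tau=\Gamma/2$ gives
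$$G(0)=\mathbb E_B[WTI]+O(e^{-\Gamma^2K/4}).$$

For any $x$, take radius $1/(K(1+|z|))$. Then (5) gives $|I(x)|\le C\log(K(2+|z|))$.

If $|z|\le c_1\Gamma\sqrt K$, take radius $c_1\Gamma$ instead. Integrating (5) vertically from the real line gives $|\Phi|\le e^{-\frac32\Gamma K|\operatorname{Im}\tau|}$ on the semicircle. So $|\Phi\chi|\le e^{-K|\tau|^2}$ on the whole contour, and $|I(x)|\le Ce^{-c\Gamma^2K}$. Altogether,
$$|G(0)|\le Ce^{-c\Gamma^2K}+C\,\mathbb E_B\big[W|T|\log(K(2+|z|));\,|z|>c_1\Gamma\sqrt K\big].$$
If $K\le k^2$, use $c_1\Gamma\sqrt K\ge z_0$ and (3) to bound this by $Ce^{-c\gamma^2k}\log k\le k^{-4}$. If $K>k^2$, then $\Gamma\ge1/2$, and (3) bounds it by $Ce^{-cK}\le K^{-2}$. ∎

*Proof of Theorem 3(b).* Let $w=W\mathbf 1_{|z|\le Z}$, so that $\mathbb E_Bw\ge c$. One of the functions $f=w\cos\theta x$ and $f=w\sin\theta x$ has $|\mathbb E_Bfe^{i\theta x}|\ge c/2$. By Lemma 8, $|\mathbb E_BfT|\le2k^{-2}\mathbb E_B|T|$ whenever $\deg T\le k$. Hahn–Banach gives a real $g$ with $|g|\le2k^{-2}$ such that $f-g$ is orthogonal to all these $T$. Take $Q=B\cdot(1+(f-g)/2)\in\mathcal M(B)$. ∎

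## 4 Testing Sums

Let $\delta=\epsilon^{C_0}$, where the constant $C_0$ is chosen last.

> **Algorithm 1.**
> 1. If $k<\delta^{-20}$, run the sparse test of Section 4.1.
> 2. Otherwise compute estimates $\tilde\mu,\tilde\sigma^2$ of the mean and variance from $O(\delta^{-4})$ samples. If $\tilde\sigma<\delta^{-3}$, run the sparse test.
> 3. Otherwise carry out Step 1 of Section 4.2. It either rejects, or produces candidates $\mathcal R$, an inner product $\langle\cdot,\cdot\rangle_*$ and a sample size $N$.
> 4. Form empirical laws $P_1,P_2$ from two fresh batches of $N$ samples. Accept if and only if some $Q\in\mathcal R$ has $\langle P_1-Q,P_2-Q\rangle_*\le C\delta^2$.

If $P\in\mathcal S_{n,k}$ and $k\ge4$, its fourth central moment is $O(\sigma_P^4+\sigma_P^2)$. By Chebyshev's inequality, with probability $0.99$,
$$|\tilde\mu-\mu_P|\le\delta^2\sigma_P,\qquad|\tilde\sigma^2-\sigma_P^2|\le\delta^2(\sigma_P^2+1).$$
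We condition on this when proving completeness. Soundness does not use it.

### 4.1 Sparse case

**Lemma 9.** *If $Q\in\mathcal S_{n,k}$ has $\sigma\ge C(k/\epsilon)^8$, then $d_{TV}(Q,\mathcal M(B))\le\epsilon/10$ for some binomial $B$.*

*Proof.* After a reflection, $\mu\le n/2$. Let $B=B_{\mu,\sigma^2}$, measure $z$ relative to $B$, and put $R=\sigma^{1/4}$. The support of $B$ contains all integers with $|z|\le\sigma$.

Let $T\ne0$ be admissible. Choose integers $x_\pm$ with $\sigma/2\le\pm z\le\sigma$ and $T(x_\pm)>0$. Write $T=T_1\prod_j(1-z/z_j)$, where the product runs over the real roots outside $[x_-,x_+]$. Then $T_1\ge0$ on all of $\mathbb Z$.

On $|z|\le R$, both $T/T_1$ and $Q^*/B$ are $1+O(1/R)$, the latter by Lemma 4. Lemmas 4 and 6 give $\mathbb E_{Q^*}[T_1;|z|>R]=O(1/R)$. Since $\mathbb E_QT_1=\mathbb E_{Q^*}T_1$,
$$\mathbb E_Q[T;|z|\le R]\le(1+O(1/R))\,\mathbb E_{Q^*}T_1\le\mathbb E_BT+O(1/R).$$
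Apply Lemma 5 to the restriction of $Q$ to $|z|\le R$, which has mass $1-O(R^{-2})$. ∎

Let $d_\ell$ be the largest discrepancy between two laws on a union of at most $\ell$ intervals, for a sufficiently large $\ell=\epsilon^{-O(1)}$. With $O(\ell/\epsilon^2)$ samples, the empirical law is within $\epsilon/10$ of $P$ in $d_\ell$ with probability $0.99$ [DL01].

The *sparse test* accepts if the empirical law is within $\epsilon/10$ in $d_\ell$ of some $Q\in\mathcal S_{n,k}$. When $k\ge\delta^{-20}$, it also requires $\sigma_Q\le2\delta^{-3}$.

For completeness take $Q=P$. For soundness, acceptance gives $d_\ell(P,Q)\le\epsilon/5$, and one of two cases holds.

- We have $\sigma_Q\le\epsilon^{-O(1)}$. Then $\ell$ points carry all but $\epsilon/10$ of $Q$, so $d_{TV}(P,Q)<\epsilon$.
- Lemma 9 applies and $k<\delta^{-20}$. The superlevel sets of $(1-T)_+$ on $\operatorname{supp}B$ are unions of at most $k+1\le\ell$ intervals. So (1) gives $d_{TV}(P,\mathcal M(B))\le\epsilon/10+\epsilon/5$.

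### 4.2 Heavy case

We first choose the candidates. We then show that every $P$ in the class is near a candidate at low frequencies, and that this distance can be estimated for all candidates at once. Finally we show that being near a candidate at low frequencies implies being near the class.

**Step 1: The candidates.** Reflect so that $\tilde\mu\le n/2$, and put $v_{\max}=\tilde\mu(1-\tilde\mu/n)$. Reject if $\tilde\sigma^2>(1+\delta)v_{\max}$, which does not happen for $P\in\mathcal S_{n,k}$. Otherwise there are two possibilities.

- *Slack:* $(1+\delta)\tilde\sigma^2\le v_{\max}$. Let $B=B_{\tilde\mu,(1+\delta)\tilde\sigma^2}$ and $\mathcal R=\{B\}$.
- *Tight:* otherwise. Let $B=\mathrm{Bin}(n,\tilde\mu/n)$, and let $\mathcal R$ be the union of $\mathcal M(\mathrm{Bin}(n,p))$ over $|np-\tilde\mu|\le\tilde\sigma$.

Now $\mu,\sigma,K$ refer to $B$. The shift $x_0$ does not affect $K$, since it occurs only when $p=1/2$. With $A_1$ a constant that is large in terms of $A$, set
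$$\Delta=\frac{A_1(k\log k)^{1/4}}{\sigma},\qquad\vartheta=\max\{\theta\le\pi:K(\theta)\le(1-2\gamma)k\},\qquad N=\lceil C\sigma\Delta/\delta^4\rceil.$$
Let $\vartheta^+=\vartheta+\Delta$ if $\vartheta+100\Delta<\pi$, and $\vartheta^+=\pi$ otherwise. By (2), $\sigma\vartheta\le C\sqrt k$. If $\vartheta<\pi$, then also $\sigma\vartheta\ge c\sqrt k\ge100\sigma\Delta$. In particular $\vartheta^+\le2\vartheta$. The inner product is the one with norm
$$\|P\|_*^2=\frac\sigma{2\pi}\int_{-\vartheta^+}^{\vartheta^+}|\widehat P(\theta)|^2\,d\theta.$$

Each $Q\in\mathcal R$ lies in $\mathcal M(B')$ for one of the binomials $B'$ above. After reflecting $B'$ if its bias exceeds $1/2$, its threshold function is $K(1+O(1/\sigma))=K+O(\sqrt K)$. Theorem 3(a), together with Lemmas 4 and 7, gives
$$|\widehat Q-\widehat{B'}|\le k^{-10}\ \text{ on }[-\vartheta,\vartheta],\qquad\|Q\|_*\le C.\tag{6}$$
If $\vartheta^+<\pi$, then (2) gives $K(\vartheta+\Delta/6)-K(\vartheta)\ge c\sigma^2\Delta^2\ge4\gamma k$. Hence
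$$\text{Lemma 8 applies to }B'\text{ at all frequencies }\theta\ge\vartheta+\Delta/6.\tag{7}$$

**Step 2: Completeness.** We show that if $P\in\mathcal S_{n,k}$, then $\|P-Q\|_*\le C\delta$ for some $Q\in\mathcal R$.

In the slack case, $\mu_P\le(1+C\delta^2)\mu$ and $\sigma_P^2\le(1-\delta/2)\sigma^2$. By (2), the variance term is a constant fraction of $K$. So the threshold function of $P$ satisfies
$$K_P(\vartheta^+)\le(1-c\delta)K(\vartheta^+)\le(1-c\delta)(k+C\sqrt k\,\sigma\Delta)\le(1-\gamma)k.$$
Theorem 3(a) gives $\|P-P^*\|_*\le k^{-9}$, and Lemma 4 gives $\|P^*-B\|_*\le C\delta$.

In the tight case, let $\bar p$ be the average of the biases $p_i$ of $P$, and let $B'=\mathrm{Bin}(n,\bar p)$. We claim that $P^*\le(1+C\delta)B'$ pointwise. Let $P_i^*$ and $P_{ij}^*$ be the PBDs that omit the indicated variables. The increment of $P^*/B'$ from $x$ to $x+1$ has the sign of
$$\begin{aligned}(1-\bar p)(x+1)P^*(x+1)-\bar p(n-x)P^*(x)&=\sum_i(p_i-\bar p)P_i^*(x)\\&=\frac1n\sum_{i<j}(p_i-p_j)^2\big(P_{ij}^*(x)-P_{ij}^*(x-1)\big).\end{aligned}$$
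Every $P_{ij}^*$ has its modes within $3$ of $\mu_P$. So the ratio is largest within $O(1)$ of $\mu_P$, where Lemma 4 proves the claim.

It follows that $Q=B'+(P-P^*)/(1+C\delta)$ is nonnegative, and hence belongs to $\mathcal M(B')\subseteq\mathcal R$. Theorem 3(a) on $[-c\vartheta,c\vartheta]$ and Lemma 7 give $\|P\|_*\le C$. Therefore
$$\|P-Q\|_*\le\|P^*-B'\|_*+C\delta\|P-P^*\|_*\le C\delta.$$

**Step 3: Estimation.** Let $P$ be arbitrary, and put $D(Q)=\|P-Q\|_*^2$. We show that, with probability $0.9$,
$$|\langle P_1-Q,P_2-Q\rangle_*-D(Q)|\le\delta^2(1+D(Q))\quad\text{for all }Q\in\mathcal R.\tag{8}$$
With $\xi_j=P_j-P$, the error equals
$$\langle\xi_1,\xi_2\rangle_*+\langle\xi_1+\xi_2,P-B\rangle_*-\langle\xi_1+\xi_2,Q-B\rangle_*.$$

Let $\Sigma$ be the covariance operator of the point mass at one sample. By Lemma 7, its Hilbert–Schmidt norm satisfies
$$\|\Sigma\|_{HS}^2\le\Big(\frac\sigma{2\pi}\Big)^2\iint_{[-\vartheta^+,\vartheta^+]^2}|\widehat P(\theta+\theta')|^2\,d\theta\,d\theta'\le C\sqrt k\,\|P\|_*^2.$$
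The first two error terms are centred and do not depend on $Q$. Their variances are at most $\|\Sigma\|_{HS}^2/N^2$ and $2\|\Sigma\|_{HS}\|P-B\|_*^2/N$.

For the third term, let $\mathcal J=\{|\theta|\le\Delta\}\cup\{\vartheta<|\theta|\le\vartheta^+\}$. By (6) and Lemma 4, the frequencies outside $\mathcal J$ contribute at most $k^{-9}$. Those inside contribute at most $C$ times the norm of $\xi_1+\xi_2$ restricted to $\mathcal J$. That norm does not depend on $Q$, and its mean square is $O(\sigma\Delta/N)$.

With probability $0.9$, the total error is thus at most $C\sqrt{\sigma\Delta/N}\,(1+\|P\|_*^2)+k^{-9}$. Since $\|P\|_*^2\le C(1+D(Q))$, this proves (8).

**Step 4: Soundness.**

**Proposition 10.** *If $Q\in\mathcal R\cap\mathcal M(B')$ and $\|P-Q\|_*\le C\delta$, then $d_{TV}(P,\mathcal M(B'))\le\delta^c$.*

If $\vartheta^+=\pi$, then $\sum_x(P-Q)^2\le C\delta^2/\sigma$. Bound $\sum_x(Q-P)_+$ by Cauchy–Schwarz on $|z|\le1/\delta$ and by Chebyshev's inequality elsewhere. This gives $d_{TV}(P,Q)\le C\sqrt\delta$.

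The next two subsections treat the case $\vartheta^+<\pi$. There $100\Delta\le\vartheta\le\pi-100\Delta$ and $\sigma\Delta\ge c\delta^{-5}$. We rename $B'$ as $B$, which changes $\sigma$ by a bounded factor.

#### 4.2.1 Restoring positivity

For sequences on $\mathbb Z$, write
$$\langle f\rangle=\sigma^{-1}\sum_xf(x),\qquad\|f\|^2=\langle|f|^2\rangle,\qquad\|f\|_\omega=\big\langle|f|/(1+z^2)\big\rangle.$$
Then $\|f\|_\omega\le C\min(\|f\|,\|f\|_\infty)$. Let $\Pi_t$ project onto the frequencies in $[-t,t]$, and call $f\in\ell_2$ *$t$-high* if $\Pi_tf=0$. Recall that spectra add under multiplication.

Put $f_P=\sigma P$, $f_Q=\sigma Q$ and $b=\sigma B$. By the hypothesis, (6) and Lemma 4,
$$f_P=b+e+g,\qquad f_Q=b+e_Q+g_Q,$$
where $g$ and $g_Q$ are the $\vartheta$-high parts of $f_P$ and $f_Q$, $\|e\|\le C\delta$, and $\|e_Q\|+\|e_Q\|_\infty\le\delta$.

Fix an even Schwartz function $\kappa\ge0$ with integral $1$ and spectrum in $[-1,1]$. Let $\Lambda$ be its convolution with the Cauchy density. Then $\Lambda(x)\asymp1/(1+x^2)$, and $\Lambda$ also has spectrum in $[-1,1]$. Write $\kappa_t(x)=t\kappa(tx)$ and $\Lambda_t(x)=t\Lambda(tx)$. For $t\le\pi$, both sum to $1$ over $\mathbb Z$.

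Put $\beta=\min(\vartheta,\pi-\vartheta)/10$. We use three facts, for $\Delta/6\le t\le\beta$.

- **(F1)** $\|\Lambda_t*|f|\|_\omega\le C\|f\|_\omega$. Also $\Lambda_t*b\le b+\delta$, since $b$ is bounded and $(C/\sigma)$-Lipschitz.
- **(F2)** If $0\le\psi\le1$ has spectrum in $[-\beta,\beta]$, then $\|\psi(f_P+f_Q)\|_\omega\le C\|\psi\|_\omega+C\delta$. To see this, replace the weight by $\Lambda(z)$. The product $\psi\Lambda(z)$ is orthogonal to $g$ and $g_Q$.
- **(F3)** Let $\mathsf F_t$ be a smooth Fourier multiplier, a rescaled fixed bump, equal to $1$ on $[\vartheta-2t,\vartheta+2t]$ and supported in $[\vartheta-3t,\vartheta+3t]$. Then $|\mathsf F_tf|\le C\Lambda_t*|f|$. If $f$ is real and $\vartheta$-high, then $f-2\operatorname{Re}\mathsf F_tf$ is $(\vartheta+2t)$-high.

**Lemma 11.** *There is a real $(\vartheta+\Delta/3)$-high sequence $h$ such that $f=f_Q+h$ satisfies $f\ge-\delta^c$ and $\|f-f_P\|_\omega\le\delta^c$.*

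*Proof.* The sequence $b+g$ is close to $f_P$, but it may be very negative in a few places. We locate these places, damp $g$ there without lowering any frequency, and then correct the band just above $\vartheta$.

**Locating the errors.** Let $\nabla f(x)=f(x+2)-f(x)$. Put $\nu=|e|$ if $\vartheta\le\pi/2$, and $\nu=(b+g)_-$ otherwise. In both cases
$$b+g\ge-\nu,\qquad0\le\nu\le|e|,\qquad\|\nabla\nu\|\le C\beta.$$
In the first case, the last bound follows from $e=\Pi_\vartheta f_P-b$ and Lemma 4. In the second, $\|g\|\le C$ by Lemma 7, and the spectrum of $g$ lies within $10\beta$ of $\pi$.

Let $H=\nu+\Lambda_\beta*|e|$ and $\rho=H^2+\beta^{-1}|\nabla(H^2)|$. Since $\|H\|\le C\delta$ and $\|\nabla H\|\le C\beta$, we have $\langle\rho\rangle\le C\delta$. Compare $H^2(x)$ with $H^2(x+2j)$ by telescoping, and average over $0\le j\le1/\beta$. This gives $H^2\le C\Lambda_\beta*\rho$.

Let $g_+=\mathsf F_\beta g$. We have $|g|\le f_P+b+|e|$ and $\Lambda_\beta*f_P=\Lambda_\beta*(b+e)$. So, for a constant $C_2\ge1$,
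$$|g_+|\le C_2(b+\delta+H).\tag{9}$$

**The analytic cut-off.** On the closed upper half-plane, define
$$U(\xi)=\delta^{-1/2}\sum_x\frac{i\rho(x)}{\xi-x+i/\beta},\qquad G=U^\alpha,\qquad\alpha=\frac1{4C_2}.$$
The function $U$ is bounded and analytic, with nonnegative real part. Hence $|\operatorname{Im}G|\le2\alpha\operatorname{Re}G$ and $\operatorname{Re}G\ge|U|^\alpha/2$. Convolving over $\mathbb R$, put
$$O=\kappa_\beta*e^{-G},\qquad a=\kappa_\beta*|e^{-G}|\in(0,1].$$
The spectrum of $a$ lies in $[-\beta,\beta]$. By analyticity, that of $O$ lies in $[0,\beta]$. We claim that
$$|O-a|\le2\alpha\,a\log(1/a),\qquad aH^2\le C\sqrt\delta,\qquad\|1-a\|_\omega\le C\delta^{\alpha/2}.\tag{10}$$

The first bound follows from $|e^{-G}-|e^{-G}||\le2\alpha|e^{-G}|\operatorname{Re}G$ and Jensen's inequality. For the second, use $|e^{-G}|\le C/|U|$ together with
$$\operatorname{Re}U(x+s/\beta)\ge c\,\delta^{-1/2}H(x)^2/(1+s^2).$$
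For the third, use $1-a\le\kappa_\beta*\operatorname{Re}G$. Poisson's formula then gives $\|1-a\|_\omega\le C\operatorname{Re}G(\mu+i\sigma)$, and $|U(\mu+i\sigma)|\le\delta^{-1/2}\langle\rho\rangle\le C\sqrt\delta$.

Now let
$$g_1=a\,(g-2\operatorname{Re}g_+)+2\operatorname{Re}(Og_+)=ag+2\operatorname{Re}((O-a)g_+).$$
The first expression shows that $g_1$ is $\vartheta$-high. Since $a\log(1/a)\le\min(1-a,\sqrt a)$, (9) and (10) give
$$|g_1-ag|\le(1-a)b+\delta+\sqrt a\,H.$$
Consequently $b+g_1\ge a(b+g)-\delta-\sqrt aH\ge-C\delta^{1/4}$. Also
$$|b+g_1-f_P|\le2|e|+(1-a)(f_P+2b)+\delta+H.$$
With $\delta_1=C\delta^{\alpha/2}$, (10) and (F2) yield
$$b+g_1\ge-\delta_1,\qquad\|b+g_1-f_P\|_\omega\le\delta_1.\tag{11}$$

**The band above $\vartheta$.** Let $t=\Delta/3$. The sequence
$$g_1-g_Q=(b+g_1-f_P)+(f_P-f_Q)+e_Q$$
is $\vartheta$-high. Put $e_1=2\operatorname{Re}\mathsf F_t(g_1-g_Q)$. Since $\mathsf F_t=\mathsf F_t\Pi_{\vartheta^+}$,
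$$|e_1|\le V:=C\Lambda_t*\big(|b+g_1-f_P|+|\Pi_{\vartheta^+}(f_P-f_Q)|+|e_Q|\big).$$
We have $\|V\|_\omega\le C\delta_1$ and $V(x')\ge cV(x)/(1+t^2(x-x')^2)$. So the function
$$\chi=\kappa_t*\frac1{1+V/\sqrt{\delta_1}}\in[0,1]$$
satisfies $\chi V\le C\sqrt{\delta_1}$ and $\|1-\chi\|_\omega\le C\sqrt{\delta_1}$.

Let $h=\chi\,(g_1-g_Q-e_1)$. It is $(\vartheta+t)$-high by (F3), and
$$f_Q+h=(1-\chi)f_Q+\chi(b+g_1)+\chi e_Q-\chi e_1.$$
Both conclusions now follow from (11) and (F2), with error $C\sqrt{\delta_1}$. ∎

#### 4.2.2 Finishing the heavy case

*Proof of Proposition 10.* Take $f$ and $h$ from Lemma 11, and call their error $\eta=\delta^c$. Take $W$ from Lemma 8, and put $\psi=bW\le C$.

Let $R=\sqrt{c_2\log(1/\delta)}$ for a small constant $c_2$. Let $\phi$ equal $1$ on $|z|\le R-1$, vanish on $|z|\ge R$, and be linear in between. Define
$$\Psi=\kappa_{\Delta/6}*(\phi/\psi),\qquad w=\psi\Psi\ge0,$$
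where $\phi/\psi=0$ off the support of $\phi$.

By Lemmas 4 and 8, there is $M=e^{CR^2}$ such that $\phi/\psi$ is $(M\sqrt{\log k}/\sigma)$-Lipschitz and $\Psi\le M/(1+z^2)$. Choose $c_2$ so that $M\le\eta^{-1/2}$. Then
$$|w-\phi|\le CM\sqrt{\log k}/(\sigma\Delta)\le\delta.$$
The function $\kappa_{\Delta/6}*\phi$ is within $\delta$ of $\phi$ and is orthogonal to $g$. So $\mathbb E_P\phi\ge\mathbb E_B\phi-C\delta\sqrt R\ge1-\delta^c$.

Consider the measure
$$P'=\frac{w\,\min(f_P,\,f+\eta)}{(1+\delta)\sigma}.$$
It is supported in $\operatorname{supp}B$, and $0\le P'\le P$. Its mass is at least $\mathbb E_P\phi-2\delta-CM\|f-f_P\|_\omega\ge1-\delta^c$.

For every admissible $T$,
$$\sum_xP'(x)T(x)\le\mathbb E_QT+\eta\langle wT\rangle+|\langle whT\rangle|.$$
The first term equals $\mathbb E_BT$. The second is at most $\eta M\,\mathbb E_B[WT]\le2\eta M$. The third is $|\sum_x(BWT)(\Psi h)|$. The sequence $\Psi h$ is $(\vartheta+\Delta/6)$-high, and its $\ell_1$ norm is at most $M\sigma\|h\|_\omega\le3M\sigma$. By Parseval's identity, (7) and (2), the third term is at most
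$$CM\sigma\int_\vartheta^\pi(\sigma\theta)^{-4}\,d\theta\le CMk^{-3/2}.$$
Lemma 5, with $P_T=P'$, completes the proof. ∎

### 4.3 Correctness and sample complexity of the overall algorithm

Choose $C_0$ so that the bound in Proposition 10 is at most $\epsilon$. The sparse test is correct by Section 4.1. In the heavy case, Step 2 and (8) show that members of $\mathcal S_{n,k}$ are accepted. Conversely, acceptance and (8) give $D(Q)\le C\delta^2$ for some candidate $Q$. Proposition 10 and Lemma 5 then give $d_{TV}(P,\mathcal S_{n,k})\le\epsilon$.

The total failure probability is below $1/3$. The number of samples is $\epsilon^{-O(1)}+2N=(k\log k)^{1/4}\epsilon^{-O(1)}$.

For $\mathcal U_{n,k}$, take $B=\mathrm{Bin}(n,1/2)$ and $\mathcal R=\mathcal M(B)$ from the start. If $k<\delta^{-20}$, run the sparse test over $\mathcal R$, which is sound by (1). Otherwise run the heavy test, for which completeness holds with $Q=P$. Here $K'(\theta)=2\sigma^2\sin(\theta/2)\ge c\sigma\sqrt k$ for $\theta\ge\vartheta$. So (7) already holds with $\Delta=k^{1/4}/\sigma$, and the logarithm disappears. This proves Theorem 1. ∎

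## 5 Lower Bound

We perturb $B=\mathrm{Bin}(n,1/2)$ with random signs, as in [Pan08, AD15]. Perturbing individual points is not enough, because $k$-wise independence allows high frequencies. We therefore perturb blocks of length about $\sqrt{n/k}$.

Let $\sigma=\sqrt n/2$, $t=\sqrt k/\sigma\le2$ and $\ell=\lceil L/t\rceil$, where $L$ is a large constant. Take $J=\lfloor\sigma/(2\ell)\rfloor=\Theta(\sqrt k)$ consecutive blocks of $2\ell$ integers, immediately to the right of $n/2$. Let $\phi_j$ be $+1$ on the first half of block $j$ and $-1$ on its second half, extended to be odd about $n/2$. For $s\in\{\pm1\}^J$, put
$$\phi=\sum_js_j\phi_j,\qquad P_s=B\cdot(1+C_3\epsilon\phi).$$
Since $B\in\mathcal U_{n,k}\subseteq\mathcal S_{n,k}$, Theorem 2 follows from two claims.

**(a) Every $P_s$ is more than $\epsilon$ from $\mathcal S_{n,k}$.** Let $f=\kappa_t*\phi$. It is odd about $n/2$, is bounded by $1$, and has spectrum in $[-t,t]$. Also $\sum_x|f-\phi|\le CJ/t\le C\sigma/L$. So $\mathbb E_B[f\phi]\ge c$ for large $L$, and we can fix $C_3$ so that $\mathbb E_{P_s}f\ge3\epsilon$.

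Suppose that $Q\in\mathcal S_{n,k}$ is within $\epsilon$ of $P_s$. Then $\mathbb E_Qf\ge\epsilon$. The variance of $Q$ is at most $\sigma^2$. It is at least $c\sigma^2$ by Chebyshev's inequality, since $Q$ is close to $B$.

By (2), the threshold function of $Q$ is at most $k/2$ on $[0,t]$. Theorem 3(a) and $\sum_x|f|\le2\sigma$ give $|\mathbb E_Qf-\mathbb E_{Q^*}f|\le Ce^{-ck}$. The partial sums of $f$ are at most $\ell$ in absolute value, and $Q^*$ is unimodal with maximum $O(1/\sigma)$. Summation by parts gives $|\mathbb E_{Q^*}f|\le C\ell/\sigma=O(k^{-1/2})$. This contradicts $\epsilon\ge Ck^{-1/2}$ when that constant is large.

**(b) A random $P_s$ is hard to distinguish from $B$.** Put $w_j=\mathbb E_B\phi_j^2=O(k^{-1/2})$. For independent uniform $s$ and $s'$,
$$\begin{aligned}1+\chi^2\big(\mathbb E_sP_s^{\otimes N}\,\big\|\,B^{\otimes N}\big)&=\mathbb E_{s,s'}\Big(1+C_3^2\epsilon^2\sum_js_js_j'w_j\Big)^N\\&\le\exp\Big(\tfrac12N^2C_3^4\epsilon^4\sum_jw_j^2\Big)\le\exp\big(CN^2\epsilon^4/\sqrt k\big).\end{aligned}$$
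Constant advantage therefore requires $N=\Omega(k^{1/4}/\epsilon^2)$. ∎
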